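# Naming Latent Macro Risk: Sharp Information Thresholds in Gaussian Panels with Persistent and Collinear Indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent macro risk is often given an economic name by extracting principal components from a panel and selecting a few of $n$ observable indicators to explain them. We determine when the selection can be trusted, in a Gaussian panel with i.i.d. errors and a known, fixed number of pervasive factors. The indicators, and the macro risk they miss, combine a known finite list of persistence profiles, which may include unit roots. Their weights are unknown and collinearity is unrestricted. Under mild growth conditions, we study a penalised integrated likelihood over models of size $n^{o(1)}$. With probability tending to one, it selects nothing when the estimated factors are independent of the indicators, whatever the distribution of those factors. It recovers a bounded set of true indicators exactly when every group of $d$ of them carries at least $(1+\varepsilon)d\log n$ nats of partial information. The constant is sharp: for indicators made of one common series plus i.i.d. terms, every method fails if some group carries at most $(1-\varepsilon)d\log n$. For i.i.d. indicators we also find the sharp threshold below which no test can detect any link to the indicators. By contrast, when the target and the indicators are independent random walks, Boosting with Multiple Testing can admit an unbounded number of irrelevant indicators.

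## 1 Introduction

A latent factor becomes economically useful once it can be tied to something observable. Aslanidis et al. (2026) separate commodity risk into micro, market and macro layers and treat the last as latent. To interpret it, they extract principal components from first-stage residuals and apply the Boosting with Multiple Testing (BMT) procedure of Kapetanios et al. (2026). Six of 36 indicators are selected, among them the levels of a dollar index, consumer sentiment and expected inflation. Their account of macro risk thus rests on two questions. Is the latent factor related to the indicators at all? If so, to which ones?

Existing theory leaves both questions open for indicators of this kind. The guarantees for BMT assume exponential mixing, martingale difference errors and bounded local condition numbers. Exact recovery also requires true signals to dominate their proxies. Yet the regression error here contains all the macro risk that the indicators miss, and this may be as persistent as the indicators themselves. Persistent series fit one another spuriously (Phillips, 1986, 1998), and simulations show that data mining compounds the problem (Ferson et al., 2003). Bai and Ng (2006) evaluate given proxies without a high-dimensional search. Fan et al. (2018) derive the law of the best spurious fit for independent observations.

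We make four contributions, all in the Gaussian setting of Assumptions 1–4 below.

First, we quantify what a search achieves by chance. The best $k$ of $n$ i.i.d. irrelevant indicators fit any target as well as a smoother with an information budget of $(1+o(1))k\log n$. A search can therefore imitate a latent persistent component.

Second, we propose a criterion under which an observable representation must beat the latent alternatives. It rejects spurious representations for every target, without knowledge of each indicator's persistence or of their correlations.

Third, applied to principal components, the criterion identifies the true indicators once every group of them carries slightly more than $\log n$ nats of partial information per member. Recovery is exact when their number is bounded, and exact up to a vanishing fraction when it grows. Persistence, collinearity, the size of the cross-section and unspanned macro risk enter only through explicit log-determinants.

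Fourth, we prove matching impossibility results for exchangeable indicators. They apply to all procedures, including those told every parameter except the positions of the true indicators.

The closest results concern temporally independent data. Jin et al. (2011) and Scarlett and Cevher (2017) obtain sharp groupwise information conditions for support recovery with i.i.d. designs, and our conditions take the same form. Ingster et al. (2010) and Reeves et al. (2019) obtain sharp detection thresholds for such designs. Wainwright (2009) treats correlated designs up to constants. To our knowledge, the sharp constant has not previously been attained under arbitrary collinearity together with unknown, possibly nonstationary, dependence in both regressors and errors.

Several ingredients are borrowed. For one regressor and exponentially many candidates, the smoother formula appears in the quantization analysis of Harbuzova et al. (2026). Our sequential construction for $k$ regressors follows successive encoding of sparse regression codes (Venkataramanan et al., 2019). The penalty is related to that of Chen and Chen (2008), the superharmonic marginal likelihood to Stein (1981), and the detection lower bound to soft covering (Han and Verdú, 1993). The main new step is Lemma A.5, which controls the gain from a search when the error covariance is unknown and the target is arbitrary.

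## 2 Model and Measurement of Information

### 2.1 Model Specification and Information Measures

Let $U$ be the $T\times N$ matrix of returns net of the micro and market layers. We treat $U$ as observed and write
$$
U=G\Gamma'+E,\qquad G=ZB+H. \tag{1}
$$
Here $G$ holds $r$ macro factors and $\Gamma$ their heterogeneous loadings. The $T\times n$ matrix $Z=(z_1,\dots,z_n)$ holds the indicators, and $H$ is unspanned macro risk. The set $S_0$ of nonzero rows of $B$ has $k$ elements. For a set $D$, $Z_D$ and $B_D$ denote the corresponding columns and rows.

We identify a matrix with its stacked columns when writing variances and densities. Let $\phi_V$ be the $N(0,V)$ density, and let $\|Y\|_V^2=\operatorname{vec}(Y)'V^{-1}\operatorname{vec}(Y)$.

Temporal dependence is described by known positive definite $T\times T$ *profiles* $\Sigma_1=I_T,\Sigma_2,\dots,\Sigma_m$. Let $\mathcal W$ be the cone of tuples $w=(W_1,\dots,W_m)$ of positive semidefinite $r\times r$ matrices, which has dimension $p=mr(r+1)/2$. Put
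$$
V_w=\sum_{l=1}^m W_l\otimes\Sigma_l,\qquad \mathcal C=\{V_w:w\in\mathcal W\}.
$$

**Assumption 1 (Persistence profiles).** The numbers $m$ and $r$ are fixed and known. There is a constant $\kappa$ such that, for all $V,A\in\mathcal C$ with $V$ positive definite, the eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $V^{-1}A$ satisfy $\nu_j\ge j^{-\kappa}\nu_1$ for $j\le T$.

**Assumption 2 (Indicators).** $Z=\sum_l Z^{(l)}$, where the $Z^{(l)}\sim N(0,\Omega_l\otimes\Sigma_l)$ are independent. The $n\times n$ matrices $\Omega_l$ are unknown, positive semidefinite and otherwise arbitrary.

**Assumption 3 (Growth).** $n,T\to\infty$. The largest model size $K\ge1$ satisfies $K=o(T)$ and $\log K+\log\log T=o(\log n)$.

**Assumption 4 (Panel).** $Z$, $H$ and $E$ are independent. $H$ is centred Gaussian with $\operatorname{Var}(H)\in\mathcal C$, the entries of $E$ are i.i.d. $N(0,\sigma^2)$, and $\Gamma$ is nonrandom with rank $r$. Moreover, $N\to\infty$, and the singular values $s_1\ge\dots\ge s_r$ of $G\Gamma'$ satisfy $\sigma\sqrt{NT}/s_r=O_p(1)$ and $s_1/s_r=O_p(1)$.

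All parameters may vary along the sequence. Assumption 1 holds for any list of AR(1) profiles started at zero with roots in $[0,1]$, including roots that depend on $T$ (Lemma A.1). Assumption 2 allows heterogeneous persistence, common factors, cointegration and near-duplicate indicators. Assumption 3 allows $n$ to be any fixed positive power of $T$.

For positive definite $V$ and positive semidefinite $A$, define
$$
\mathcal I(V,A)=\tfrac12\log\det(I+V^{-1}A).
$$
This is the mutual information between a $N(0,A)$ signal and its sum with independent $N(0,V)$ noise. In model (1), the relevant noise covariance is
$$
V_0=\operatorname{Var}(H)+\sigma^2(\Gamma'\Gamma)^{-1}\otimes I_T .
$$

For $D\subseteq S_0$, let $\Omega_{l,D\mid D^c}$ be the partial covariance matrix, under $\Omega_l$, of the coordinates in $D$ given all $n-|D|$ others. The *partial information* in $D$ is
$$
\mathcal I_D=\mathcal I(V_0,A_D),\qquad A_D=\sum_l\big(B_D'\Omega_{l,D\mid D^c}B_D\big)\otimes\Sigma_l . \tag{2}
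$$
It measures what these indicators add once the components of all other indicators are known. The *marginal information* in $D$ instead treats the other true indicators as noise:
$$
\mathcal J_D=\mathcal I\big(V_0+\operatorname{Var}(Z_{D^c}B_{D^c}),\ \operatorname{Var}(Z_DB_D)\big). \tag{3}
$$
In particular, $\mathcal J_{S_0}$ is the mutual information between $Z$ and $U$.

### 2.2 Conceptual Framework and Motivation

We first ask how well irrelevant indicators can explain a single target $y$. Let $\mathrm{RSS}_k$ be the smallest residual sum of squares from regressing $y$ on $k$ indicators. Given a covariance $\Sigma$, define $q_t$ by $\mathcal I(I_T,q_t\Sigma)=t$ and put
$$
F(t)=y'(I+q_t\Sigma)^{-1}y=\min_f\big\{\|y-f\|^2+q_t^{-1}f'\Sigma^{-1}f\big\}.
$$
This is the penalised loss of a smoother that uses no indicators.

**Theorem 1 (The fit of irrelevant indicators).** *Let Assumptions 1 and 3 hold with $r=1$. Let the $z_j$ be i.i.d. $N(0,\Sigma)$ with $0\ne\Sigma\in\mathcal C$, and let $y$ be any random vector independent of them. For $1\le k\le K$ and fixed $\varepsilon\in(0,1)$, with probability tending to one,*
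$$
F\big((1+\varepsilon)k\log n\big)\le \mathrm{RSS}_k\le F\big((1-\varepsilon)k\log n\big).
$$

**Corollary 1 (Random walks).** *Let Assumption 3 hold, and let $y,z_1,\dots,z_n$ be independent random walks started at zero with $N(0,1)$ steps.*

*(i) If $1\le k\le K$ and $k\log n=O(T)$, then*
$$
\frac{\mathrm{RSS}_k}{T}=\frac{1+o_p(1)}{2\sinh(2k\log n/T)}.
$$

*(ii) Consider forward selection that admits the candidate with the largest squared least-squares $t$-ratio whenever it exceeds a threshold of order $\log n$, as BMT does. If $K^2\log n=o(T)$, it admits at least $K$ indicators with probability tending to one.*

*Proof.* See the Appendix.

Part (ii) is consistent with Kapetanios et al. (2026), whose assumptions exclude this case. It shows that a multiplicity correction alone does not protect against persistence.

Theorem 1 also suggests a remedy. Up to a constant, $-\frac T2\log F(t)-t$ is the Gaussian log-likelihood, profiled over scale, of a model in which $y$ is a latent component plus noise. Irrelevant indicators thus reproduce the likelihood of a latent model and add about $\log n$ each. A real indicator should be required to add more.

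## 3 Selection Framework and Information Thresholds

For a $T\times r$ target $Y$ and regressors $X$, define
$$
M(Y\mid X)=\int_{\mathcal W}\max_{\Theta}\phi_{V_w}(Y-X\Theta)\,dw,\qquad M(Y)=\int_{\mathcal W}\phi_{V_w}(Y)\,dw,
$$
where $dw$ is Lebesgue measure. The inner maximum is a generalised least squares fit, and the integral has fixed dimension. Fix $\varepsilon\in(0,1)$ and select
$$
\widehat S=\operatorname*{arg\,max}_{|S|\le K}\big\{\log M(Y\mid Z_S)-(1+\varepsilon)|S|\log n\big\}, \tag{4}
$$
breaking ties by a fixed rule. The empty set has score $\log M(Y)$.

Replacing $Y$ by $YQ$, with $Q$ invertible, multiplies every $M(Y\mid Z_S)$ by the same constant. Hence $\widehat S$ does not depend on the rotation of the estimated factors.

Lebesgue measure is used because it is translation invariant. If $\Psi\sim N(0,V_a)$ and $Y$ is fixed, then
$$
\mathbb E\,M(Y-\Psi)=\int_{\mathcal W}\phi_{V_{w+a}}(Y)\,dw\le M(Y).
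$$
Subtracting an irrelevant series therefore cannot raise $M$ on average. The next theorem extends this to estimated coefficients and selected regressors.

**Theorem 2 (No spurious representation).** *Let Assumptions 1–3 hold, and let $Y$ be any random matrix of rank $r$ that is independent of $Z$. With probability at least $1-n^{-\varepsilon+o(1)}$, every nonempty $S$ with $|S|\le K$ scores below the empty set in (4). The bound is uniform in the $\Omega_l$ and in the law of $Y$.*

*Proof.* See the Appendix.

The target may be heavy-tailed, contain breaks or carry estimation error. Because all sets are covered simultaneously, the theorem can also be used to screen a set found by another algorithm.

**Theorem 3 (Recovery and detection).** *Let Assumptions 1–4 hold with $1\le k\le K$. Compute (4) with $Y$ equal to the $r$ leading eigenvectors of $UU'$, and fix $\varepsilon'>\varepsilon$.*

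*(i) If $\mathcal I_D\ge(1+\varepsilon')|D|\log n$ for every nonempty $D\subseteq S_0$, then $|\widehat S\triangle S_0|/k\to0$ in probability. In particular, $P(\widehat S=S_0)\to1$ when $k$ is bounded.*

*(ii) If $\mathcal J_{S_0}\ge(1+\varepsilon')k\log n$, then $P(\widehat S\ne\emptyset)\to1$. If the indicators are mutually independent, it suffices that $\mathcal J_D\ge(1+\varepsilon')|D|\log n$ for some nonempty $D\subseteq S_0$.*

*Proof.* See the Appendix.

Part (i) places no limit on the number of false indicators that are correlated with true ones. The next result shows that the constant one cannot be lowered in either part.

**Theorem 4 (Impossibility).** *Let Assumptions 1–4 hold with $1\le k\le K$. Suppose that all parameters are known except the positions of the $k$ nonzero rows of $B$, and fix $\varepsilon\in(0,1)$.*

*(i) Let $z_j=f+v_j$, where $f\sim N(0,\Sigma_f)$ and the $v_j\sim N(0,\Sigma_v)$ are all independent, and $\Sigma_f,\Sigma_v$ are nonnegative combinations of the profiles. Suppose $\mathcal I_D\le(1-\varepsilon)|D|\log n$ for some nonempty $D\subseteq S_0$. If the rows are placed uniformly at random, every estimator $\widetilde S(U,Z)$ has $P(\widetilde S=S_0)\to0$.*

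*(ii) Let the $z_j$ be i.i.d., and suppose $\mathcal J_D\le(1-\varepsilon)|D|\log n$ for every nonempty $D\subseteq S_0$. Consider the null hypothesis that $U$ and $Z$ have the same marginal laws but are independent. For every test, the size plus the largest type II error over placements is at least $1-o(1)$.*

*Proof.* See the Appendix.

For these designs, exact recovery with bounded $k$ is governed by $\min_D\mathcal I_D/|D|$, and detection by $\max_D\mathcal J_D/|D|$. In both cases the threshold is $\log n$. To first order, nothing is lost by estimating the factors, the model size and the dependence structure.

**Remark 1.** Suppose the indicators are i.i.d. $N(0,\Sigma)$ and each nonzero row of $B$ equals $\pm b'$. The function $\psi(s)=\mathcal I(V_0,s\,bb'\otimes\Sigma)$ is concave with $\psi(0)=0$, so
$$
\mathcal I_D=\psi(|D|)\ge \frac{|D|}{k}\psi(k)\ge\psi(k)-\psi(k-|D|)=\mathcal J_D .
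$$
The two thresholds then coincide at $\psi(k)=k\log n$. Above it, all but a vanishing fraction of the indicators can be named. Below it, macro risk cannot be distinguished from a factor unrelated to any of them.

**Remark 2.** Take $r=1$ and i.i.d. $N(0,\Sigma)$ indicators. If $H=0$ and $\Sigma$ is the random walk covariance, Eq. (A.6) gives
$$
\mathcal I_{S_0}=T\operatorname{arcsinh}\big(\|B\|\|\Gamma\|/(2\sigma)\big)+O(1),
$$
which grows with the cross-section. If instead $\operatorname{Var}(H)=\eta\Sigma$ with $\eta>0$, then $\mathcal I_{S_0}\le\frac T2\log(1+\|B\|^2/\eta)$ for every $N$. In that case more commodities cannot replace more periods.

## 4 Concluding Remarks

A good fit does not show that latent macro risk has been identified, because a search among persistent indicators imitates a latent component. In the Gaussian model studied here, requiring each indicator to beat the latent alternatives by slightly more than $\log n$ removes this effect. For exchangeable indicators, the same rule attains the information limits of recovery and detection.

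The results have limits. For other designs, the conditions of Theorem 3 are sufficient but may not be necessary. That theorem also ignores first-stage estimation error and uses an exhaustive search. All statements are asymptotic, and we make no claim about the six indicators selected by Aslanidis et al. (2026). Non-Gaussian indicators and fast algorithms for growing $k$ remain open.

## Appendix: Proofs of Theoretical Results

Write $\ell=\log n$. Constants $C,c>0$ depend only on $(m,r,\kappa)$. The symbol $\delta_n$ denotes a sequence tending to zero that depends only on these and on $(n,T,K)$. All may change between lines. Matrix norms are spectral unless marked otherwise.

Call a $T\times d$ matrix *admissible* if it has the form in Assumption 2 and $1\le d\le K+r$. For such $X$, every $\operatorname{Var}(X\Theta)$ lies in $\mathcal C$.

We use three elementary facts. First,
$$
\phi_V\le e^{\mathcal I(V,A)}\phi_{V+A},\qquad \mathcal I(V,A)\le\tfrac12\operatorname{tr}(V^{-1}A). \tag{A.1}
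$$

Second, if $V,A\in\mathcal C$, $t\ge1$ and $\mathcal I(V,A)\le t$, then
$$
\operatorname{tr}(V^{-1}A)\le\tau(t):=9(2t)^{\kappa+1}e^{2t/T}. \tag{A.2}
$$
Indeed, with $j=\min(\lceil t\rceil,T)$, Assumption 1 gives $\frac j2\log(1+j^{-\kappa}\nu_1)\le t$. Hence $\nu_1\le(2t)^\kappa e^{2+2t/T}$, and we use $\sum\nu_i\le(1+\nu_1)\sum\log(1+\nu_i)$. By Assumption 3, $\log\tau(t)=o(\ell)$ whenever $t=O(K\ell+\log T)$.

Third, for independent $\Xi\sim N(0,V)$ and $\Psi\sim N(0,A)$, put $\imath=\log\{\phi_V(\Xi)/\phi_{V+A}(\Xi+\Psi)\}$ and $\mathcal I=\mathcal I(V,A)$. Then
$$
\mathbb E\,e^{s(\imath-\mathcal I)}\le e^{s^2\mathcal I}\qquad(|s|\le1). \tag{A.3}
$$
To see this, diagonalise to get $\imath-\mathcal I=\sum\sqrt{k_j}\,\eta_j\eta_j'$, where $k_j=\nu_j/(1+\nu_j)$ and the $\eta_j,\eta'_j$ are independent standard normals. The expectation is $\prod(1-s^2k_j)^{-1/2}\le\prod(1-k_j)^{-s^2/2}$.

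**Lemma A.1 (Autoregressive profiles).** *If each $\Sigma_l$ is the covariance of an AR(1) process started at zero with root in $[0,1]$, then Assumption 1 holds with $\kappa=6$.*

*Proof.* Take unit innovation variance, and let $P_\rho(x)=\sum_t(x_t-\rho x_{t-1})^2$, with $x_0=0$, be the precision form. Put $\widetilde P_\rho=\rho P_1+(1-\rho)^2\|x\|^2$. Then $P_\rho=\widetilde P_\rho+\rho(1-\rho)x_T^2$. Writing $x_t-\rho x_{t-1}=\rho(x_t-x_{t-1})+(1-\rho)x_t$ also gives $P_\rho\le2\widetilde P_\rho$. Replacing $P_\rho$ by $\widetilde P_\rho$ therefore changes each $\nu_j$ by a factor of at most two.

The modified profiles share the eigenvectors of $P_1$, whose eigenvalues are $\mu_i=4\sin^2\{(2i-1)\pi/(4T+2)\}$. In this basis the modified $V$ has $r\times r$ diagonal blocks with $V_{i'}\preceq V_i\preceq(\mu_{i'}/\mu_i)V_{i'}$ for $i\le i'$, and likewise for $A$.

Since $\mu_{i'}/\mu_i\le(2(i'-i)+1)^2$, the top eigenvalue of $V_i^{-1}A_i$ varies by a factor of at most $(2j-1)^2$ over $j$ consecutive indices. Hence $\nu_j\ge\nu_1/\{4(2j-1)^2\}\ge j^{-6}\nu_1$ for $2\le j\le T$. ∎

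**Lemma A.2 (Regression at a fixed covariance).** *Let $Y$ be fixed, $X$ admissible, $V\in\mathcal C$ positive definite, and $1\le t\le C(K\ell+\log T)$. Let $R_t$ be the minimum of $\|Y\|^2_{V+A}$ over all $A=\operatorname{Var}(X\Theta)$ with $\mathcal I(V,A)\le t$. Then*
$$
P\Big(\min_\Theta\|Y-X\Theta\|_V^2<R_t\Big)\le e^{-t+\delta_nd\ell}.
$$

*Proof.* Put $y=V^{-1/2}\operatorname{vec}Y$. After discarding directions in which $X\Theta=0$ almost surely, write the whitened fits as $\widetilde Xu$, where $u\in\mathbb R^{d'}$, $d'\le rd$ and $\mathbb E\widetilde X'\widetilde X=I$.

Let $h=\|y\|^2-R_t$. If $h=0$, then $y'\widetilde X=0$ almost surely and the event is null. Otherwise put $Q(z)=\|z\|^2-(y'z)^2/h$. On the event in question, the quadratic form $u\mapsto Q(\widetilde Xu)$ has a negative eigenvalue, with unit eigenvector $u_0$.

By Gaussian concentration, $\|\widetilde X\|_F^2\le6d't$ outside an event of probability $e^{-t}$. Put $b=6d't\,\tau(t)$, and fix a $b^{-1/2}$-net of the unit sphere with at most $(1+2\sqrt b)^{d'}$ points. Split the net point $u$ nearest to $u_0$ into a multiple of $u_0$ and an orthogonal remainder. The cross term vanishes, so
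$$
Q(\widetilde Xu)\le\|\widetilde X\|^2/b\le1/\tau(t).
$$

For each net point, choose $q$ so that $z=\sqrt q\,\widetilde Xu$ has covariance $A$ with $\mathcal I(I,A)=t$. Then $q=\operatorname{tr}A\le\tau(t)$ by (A.2). Some net point therefore satisfies $Q(z)\le1$ and $\|z\|^2\le b$.

Fix a net point. Reweighting the law of $z$ by $e^{t-\|z\|^2/2}$ gives $N(0,A(I+A)^{-1})$. Under this law, $\zeta=y'z/\sqrt h$ is centred normal with variance at most one, by the definition of $R_t$. Since $Q(z)\le1$ means $\|z\|^2\le1+\zeta^2$,
$$
P\big(Q(z)\le1,\ \|z\|^2\le b\big)\le e^{1/2-t}\,\widetilde{\mathbb E}\,e^{\min(\zeta^2,b)/2}\le e^{1/2-t}(1+\sqrt b).
$$
The total probability is at most $e^{-t}\{1+e^{1/2}(1+2\sqrt b)^{d'+1}\}$, and $\log b=o(\ell)$. ∎

**Lemma A.3 (One successful indicator).** *Let $V$ and $A$ be positive definite, $\mathcal I=\mathcal I(V,A)$, and $z\sim N(0,aA)$ with $a>0$. For every fixed $y$,*
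$$
P\Big(\min_b\|y-bz\|_V^2\le\|y\|^2_{V+A}\Big)\ge\frac{e^{-\mathcal I}}{\sqrt{\pi(1+\mathcal I)}}.
$$

*Proof.* We may take $V=I$, $a=1$ and $y\ne0$. Write $z=A^{1/2}\eta$ and $v=A^{1/2}y/\{y'A(I+A)^{-1}y\}^{1/2}$. The event is $\eta'(A-vv')\eta\le0$.

Since $v'(I+A)^{-1}v=1$, the matrix $A-vv'$ has eigenvalue $-1$, with eigenvector $(I+A)^{-1}v$. By interlacing, its other eigenvalues lie between zero and the corresponding eigenvalues $\nu_j$ of $A$. The probability is thus at least $P(\eta_0^2\ge R)$, where $R=\sum_j\nu_j\eta_j^2$ and $\eta_0$ is an independent standard normal.

Birnbaum's (1942) bound $1-\Phi(x)\ge2\phi(x)/(x+\sqrt{x^2+4})$ gives $P(\eta_0^2\ge s)\ge\sqrt{2/\pi}\,e^{-s/2}(s+2)^{-1/2}$. After reweighting by $e^{\mathcal I-R/2}$, the mean of $R$ is $\sum\nu_j/(1+\nu_j)\le2\mathcal I$. Jensen's inequality completes the proof. ∎

**Lemma A.4 (A maximal inequality).** *For $t\ge1$, let*
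$$
\phi^*_t(w)=\sup\{\phi_{V_{w+a}}(Y):a\in\mathcal W,\ \mathcal I(V_w,V_a)\le t\}.
$$
*Then $\int\phi_t^*(w)\,dw\le e^{1/2}(\tau(t)+2)^{2p}M(Y)$.*

*Proof.* Write $\tau=\tau(t)$ and $\mathcal B(w)=\{a\in\mathcal W:\operatorname{tr}(V_w^{-1}V_a)\le1\}$. Every $a$ in the supremum lies in $\tau\mathcal B(w)$. By (A.1), $\phi_{V_{w+a}}\le e^{1/2}\phi_{V_{w+a+a'}}$ for $a'\in\mathcal B(w)$. Averaging over $a'$ gives
$$
\phi_t^*(w)\le\frac{e^{1/2}}{\operatorname{vol}\mathcal B(w)}\int_{w+(\tau+1)\mathcal B(w)}\phi_{V_v}(Y)\,dv .
$$
In this integral $V_w\preceq V_v\preceq(\tau+2)V_w$, so $\mathcal B(w)\subseteq\mathcal B(v)\subseteq(\tau+2)\mathcal B(w)$. For given $v$, the contributing $w$ therefore lie in $v-(\tau+1)\mathcal B(v)$ and have $\operatorname{vol}\mathcal B(w)\ge(\tau+2)^{-p}\operatorname{vol}\mathcal B(v)$. Integrate over $w$ and apply Fubini's theorem. ∎

**Lemma A.5 (Regression at an unknown covariance).** *Let $Y$ be fixed with rank $r$, and let $X$ be admissible. For $0\le x\le3K\ell$,*
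$$
P\big(M(Y\mid X)\ge e^xM(Y)\big)\le e^{-x+\delta_nd\ell}.
$$

*Proof.* The ratio is unchanged if we normalise $Y'Y=I_r$ and $\|\Sigma_l\|=1$. Assumption 1, applied with $V=I$ and $A=e_1e_1'\otimes\Sigma_l$, then gives $\Sigma_l\succeq T^{-\kappa}I$. Put $t_0=3K\ell$ and $\lambda=1/(4+4\tau(t_0))$.

*Step 1: extreme covariances.* For a unit vector $u\in\mathbb R^r$, apply Lemma A.2 with $V=I$ to the target $(Yu,0,\dots,0)$. Here $R_{t_0}\ge4\lambda$ by (A.2). Take a union bound over a $\sqrt\lambda$-net of unit vectors, which has $e^{o(\ell)}$ points. Outside an event of probability $e^{-t_0+\delta_nd\ell}$, we obtain
$$
(Y-X\Theta)'(Y-X\Theta)\succeq\lambda I_r\quad\text{for all }\Theta. \tag{A.4}
$$

Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $W=\sum_lW_l$. Since $T^{-\kappa}W\otimes I\preceq V_w\preceq W\otimes I$, (A.4) gives
$$
\max_\Theta\phi_{V_w}(Y-X\Theta)\le T^{\kappa rT/2}\prod_i\mu_i^{-T/2}e^{-\lambda/(2\mu_i)}\le(T/\lambda)^{CT}\prod_i\min(\mu_i,\mu_i^{-1})^{T/2}.
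$$
For $\rho\ge1$, let $\mathcal W_0$ be the set on which all $\mu_i\in[\rho^{-1},\rho]$. The set $\{\mu_1\le s\}$ has volume $Cs^p$. For large $T$, the complement of $\mathcal W_0$ therefore contributes at most $(T/\lambda)^{CT}\rho^{p-T/2}$ to $M(Y\mid X)$.

Integrating over $T^\kappa\le\mu_r\le\mu_1\le2T^\kappa$ shows that $M(Y)\ge T^{-CT}$. Take $\rho=(T/\lambda)^{C_1}$ with $C_1$ large. The contribution of the complement is then at most $M(Y)$.

*Step 2: rounding.* Put $\eta=1/(2mrT^{\kappa+1}\rho)$. For $w\in\mathcal W_0$, replace each $W_l$ by a point of a fixed grid within distance $\eta$ of $W_l+\eta I$, and call the result $w^+$. Then $w^+-w\in\mathcal W$ and $\operatorname{tr}(V_w^{-1}V_{w^+-w})\le1$. The number $J$ of values of $w^+$ satisfies $\log J=O(\log T+\ell)$. Put $\bar t=\lceil t_0+\log J\rceil$.

Let $t(w)$ be the first integer $t\ge1$ at which the event in Lemma A.2 fails for $V=V_{w^+}$. Let $\mathcal G$ be the event that (A.4) holds and $t(w)\le\bar t$ throughout $\mathcal W_0$. Lemma A.2 gives
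$$
P(\mathcal G^c)\le e^{-t_0+\delta_nd\ell},\qquad \mathbb E\big[e^{t(w)}\mathbf 1_{\mathcal G}\big]\le\sum_{t=1}^{\bar t}e^te^{-(t-1)+\delta_nd\ell}\le e^{\delta_nd\ell}.
$$

*Step 3: integration.* By the definition of $t(w)$, some $A\in\mathcal C$ with $\mathcal I(V_{w^+},A)\le t(w)$ satisfies
$$
\max_\Theta\phi_{V_{w^+}}(Y-X\Theta)\le e^{t(w)}\phi_{V_{w^+}+A}(Y).
$$
Together with (A.1), this gives on $\mathcal G$
$$
\max_\Theta\phi_{V_w}(Y-X\Theta)\le e^{t(w)+1/2}\phi^*_{\bar t+1}(w).
$$
The function $\phi^*_{\bar t+1}$ is nonrandom. Lemma A.4 and Step 1 therefore yield $\mathbb E[M(Y\mid X)\mathbf 1_{\mathcal G}]\le e^{\delta_nd\ell}M(Y)$. Markov's inequality completes the proof. ∎

The next proof uses the combination of prior mass and testing familiar from Ghosal et al. (2000).

**Lemma A.6 (The cost of omitting a signal).** *For each $\theta\in(0,1)$ there are $c_\theta,t_\theta>0$ with the following property. Let $V,A\in\mathcal C$ with $V$ positive definite, and suppose $\mathcal I=\mathcal I(V,A)\ge t_\theta$ and $T\ge t_\theta$. For independent $\Xi\sim N(0,V)$ and $\Psi\sim N(0,A)$,*
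$$
P\big(\log M(\Xi)-\log M(\Xi+\Psi)<(1-\theta)\mathcal I\big)\le e^{-c_\theta\mathcal I}.
$$

*Proof.* Put $\Delta_V(w)=\|V^{-1/2}V_wV^{-1/2}-I\|_F$, and let $v_V(s)$ be the volume of $\{w\in\mathcal W:\Delta_V(w)\le s\}$. This volume is finite and positive. Contracting towards a point at which $V_w=V$ gives
$$
v_V(s)\le(s/s')^pv_V(s')\qquad(s\ge s'). \tag{A.5}
$$
Write $v=v_V(1/2)$ and $V_*=V+A$.

*Lower bound on $M(\Xi)$.* If $\Delta_V(w)\le1/2$, the eigenvalues $1+h_j$ of $V^{-1}V_w$ have $\sum h_j^2\le1/4$. Hence
$$
\mathbb E\left(\frac{\phi_V(\Xi)}{\phi_{V_w}(\Xi)}\right)^{1/2}=\prod_j(1+h_j)^{1/4}\Big(1+\frac{h_j}{2(1+h_j)}\Big)^{-1/2}\le C,
$$
because each factor is $e^{O(h_j^2)}$. Jensen's inequality over this set of $w$ gives $\mathbb E\{v\phi_V(\Xi)/M(\Xi)\}^{1/2}\le C$. Therefore $M(\Xi)\ge e^{-\theta\mathcal I/4}v\phi_V(\Xi)$, except with probability $Ce^{-\theta\mathcal I/8}$.

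*A typical set.* Put $y=V_*^{-1/2}\operatorname{vec}Y$. Let $\mathcal L$ be the linear span of $V_*^{-1/2}\mathcal CV_*^{-1/2}$, which contains $I$ and has dimension at most $p$. Let $\mathcal T$ be the set of $Y$ such that $y'Qy-\operatorname{tr}Q\le\mathcal I$ for all $Q\in\mathcal L$ with $\|Q\|_F=1$. Gaussian quadratic forms have exponential tails. Applying this to an orthonormal basis of $\mathcal L$ gives $P(\Xi+\Psi\notin\mathcal T)\le Ce^{-c\mathcal I}$.

Now let $Y\sim N(0,V_w)$ with $\Delta=\Delta_{V_*}(w)\ge\mathcal I$. Then $y$ has covariance $I+\Delta Q$ for some unit $Q\in\mathcal L$, with eigenvalues $h_1\ge h_2\ge\cdots$. The Chernoff bound with $s=1/\mathcal I\le1/2$ gives
$$
P_w(\mathcal T)\le e^{1/2}\prod_j\frac{e^{sh_j/2}}{(1+sh_j+s\Delta h_j^2)^{1/2}}\le2\prod_j\Big(1+\frac{\Delta h_j^2}{2\mathcal I}\Big)^{-1/2}.
$$

Put $a=2p+2$. We claim that deleting any $a-1$ terms from $\sum h_j^2=1$ leaves at least a constant $c$. This is clear if all $h_j^2\le1/(2a)$. Otherwise $h_1>(2a)^{-1/2}$, since $h_j\ge-1/\Delta$ and $\Delta$ is large. Assumption 1 then gives $1+\Delta h_a\ge a^{-\kappa}(1+\Delta h_1)$. Thus $h_1,\dots,h_a$ are bounded away from zero, which proves the claim.

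Keeping only the terms of degree $a$, we obtain $\prod_j(1+uh_j^2)\ge(cu)^a/a!$ for $u>0$. Hence $P_w(\mathcal T)\le C(\mathcal I/\Delta)^{p+1}$. Summing over dyadic shells with (A.5),
$$
\int_{\mathcal T}M(Y)\,dY=\int_{\mathcal W}P_w(\mathcal T)\,dw\le Cv_{V_*}(\mathcal I).
$$

*Upper bound on $M(\Xi+\Psi)$.* With $\tau=\tau(\mathcal I)$, (A.2) gives $\Delta_V\le(1+\tau)\Delta_{V_*}+\tau$. By (A.5), the last display is at most
$$
C\{2(1+\tau)(1+\mathcal I)\}^pv\le e^{\theta\mathcal I/4}v
$$
when $\mathcal I$ and $T$ are large. Markov's inequality now gives $M(\Xi+\Psi)\le e^{\theta\mathcal I/2}v\,\phi_{V_*}(\Xi+\Psi)$, except with probability $e^{-\theta\mathcal I/4}+Ce^{-c\mathcal I}$.

Together, the two bounds give $\log M(\Xi)-\log M(\Xi+\Psi)\ge\imath-3\theta\mathcal I/4$. By (A.3), $\imath\ge(1-\theta/4)\mathcal I$ except with probability $e^{-\theta^2\mathcal I/64}$. ∎

For the remaining results, put
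$$
Y_0=U\Gamma(\Gamma'\Gamma)^{-1}=ZB+\Xi,
$$
where $\Xi\sim N(0,V_0)$ is independent of $Z$. The remaining coordinates of $U$ are pure noise, independent of $(Y_0,Z)$.

**Lemma A.7 (Principal components).** *Under Assumption 4, there is a matrix $Y_1$ that spans the leading $r$-dimensional eigenspace of $UU'$ with probability tending to one and has the following property. For any measurable sets $\mathcal E_n$, $P((Y_0,Z)\in\mathcal E_n)\to0$ implies $P((Y_1,Z)\in\mathcal E_n)\to0$.*

*Proof.* Reparametrise so that $\sigma=1$ and $\Gamma'\Gamma=I$, which gives $V_0\succeq I$. Then $UU'=Y_0Y_0'+W$, where $W$ is a standard Wishart matrix with $N-r$ degrees of freedom, independent of $(Y_0,Z)$. The singular values of $Y_0$ are $s_i+O_p(\sqrt T)$, and $\|W\|=O_p(N+T)=o_p(s_r^2)$.

Write $Y_0=F_0R$ with $R=(Y_0'Y_0)^{1/2}$, and let $\Pi=I-F_0F_0'$. Let $F_1$ be the orthonormal basis of the leading eigenspace for which $L=F_0'F_1$ is symmetric positive definite. It exists with probability tending to one; otherwise set $F_1=F_0$. Put $Y_1=F_1R$.

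The random map from $Y_0$ to $Y_1$ preserves the Gram matrix, and its law commutes with the orthogonal group on $\mathbb R^T$. It therefore preserves the uniform law on each orbit of that group, and hence Lebesgue measure.

With $\Lambda=F_1'UU'F_1$, the eigenvector equation gives $\Pi F_1\Lambda=\Pi WF_0L+\Pi W\Pi F_1$. Since $\|\Pi WF_0\|=O_p(\sqrt{NT})$,
$$
\|\Pi F_1\|=O_p(\sqrt{NT}/s_r^2)=O_p(1/s_1),\qquad\|I-L\|\le\|\Pi F_1\|^2 .
$$

In $Y_1-Y_0=\Pi F_1R-F_0(I-L)R$, the first term is thus $O_p(1)$ and the second is $O_p(T^{-1/2})$. Given $(Y_0,Z)$, the law of the first term is invariant under rotations of a space of dimension $T-r$. Also $\|V_0^{-1}\operatorname{vec}\Xi\|=O_p(\sqrt T)$. Both terms therefore have $O_p(1)$ inner product with $V_0^{-1}\operatorname{vec}\Xi$.

Writing $f(Y)=\phi_{V_0}(Y-ZB)$, we conclude that $\log f(Y_0)-\log f(Y_1)=O_p(1)$. Conditioning on $Z$ and using the invariance of Lebesgue measure,
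$$
P\big((Y_1,Z)\in\mathcal E_n,\ f(Y_0)\le e^xf(Y_1)\big)\le e^xP\big((Y_0,Z)\in\mathcal E_n\big).
$$
Let $n\to\infty$ and then $x\to\infty$. ∎

**Proof of Theorem 1.** For the lower bound, condition on $y$ and apply Lemma A.2 to each of at most $n^k$ sets, with $V=I$ and $t=(1+\varepsilon)k\ell$. Here $R_t=F(t)$.

For the upper bound, form $k$ disjoint blocks of $\lfloor n/k\rfloor$ indicators. Put $V^{(j)}=I+q_{j(1-\varepsilon)\ell}\Sigma$ and $e_k=y$. For $j=k,\dots,1$, search block $j$ for an indicator $z$ and a scalar $b$ such that $e_{j-1}=e_j-bz$ satisfies
$$
\|e_{j-1}\|^2_{V^{(j-1)}}\le\|e_j\|^2_{V^{(j)}}.
$$
Block $j$ is independent of $e_j$, and $\mathcal I(V^{(j-1)},V^{(j)}-V^{(j-1)})=(1-\varepsilon)\ell$. By Lemma A.3, each search fails with probability at most $\exp(-n^{\varepsilon-o(1)})$. If all succeed, then $\mathrm{RSS}_k\le\|e_0\|^2\le F((1-\varepsilon)k\ell)$. ∎

**Proof of Corollary 1.** The random walk covariance has determinant one and a tridiagonal inverse. With $q=2\cosh\vartheta-2$, the three-term recursion for its determinants gives
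$$
\log\det(I+q\Sigma)=\log\frac{\cosh\{(T+\frac12)\vartheta\}}{\cosh(\vartheta/2)}=T\vartheta+O(1). \tag{A.6}
$$
Thus $q_t$ corresponds to $\vartheta=(2t+O(1))/T$. Differentiating the exact expression in $q$ shows that, as $t\to\infty$,
$$
\mathbb EF(t)=\operatorname{tr}\{\Sigma(I+q_t\Sigma)^{-1}\}\sim\frac{T}{2\sinh(2t/T)}.
$$
Moreover, $\operatorname{Var}F(t)\le2\,\mathbb EF(t)/q_t$ and $q_t\,\mathbb EF(t)\sim T\tanh(\vartheta/2)\to\infty$. Hence $F(t)/\mathbb EF(t)\to1$ in probability. Part (i) follows from Lemma A.1 and Theorem 1 on letting $\varepsilon\downarrow0$.

For part (ii), put $q=q_{\ell/2}$ and $\bar q=q_{5K\ell}$, so that $q/\bar q\sim(10K)^{-2}$. By the preceding calculation, $F(5K\ell)\le\mathrm{RSS}_K/2$ with probability tending to one.

For $|S|<K$, put $g_S(s)=\min_b\|y-Z_Sb\|^2_{I+s\Sigma}$. This is a partial minimum of a jointly convex function, so it is convex in $s$. Also $g_S(0)=\mathrm{RSS}(S)\ge\mathrm{RSS}_K$ and $g_S(\bar q)\le F(5K\ell)$. Therefore
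$$
g_S(q)\le\{1-q/(2\bar q)\}\,\mathrm{RSS}(S).
$$

Given $(y,Z_S)$, Lemma A.3 shows that some $j\notin S$ has $\mathrm{RSS}(S\cup\{j\})\le g_S(q)$, except with probability $\exp(-n^{1/2-o(1)})$. There are at most $\exp(n^{o(1)})$ sets $S$, so this holds for all of them simultaneously. At each of the first $K$ steps, the largest squared $t$-ratio is then at least $(T-K)q/(2\bar q)$. This is of order $T/K^2$, which eventually exceeds any multiple of $\ell$. ∎

**Proof of Theorem 2.** Condition on $Y$. By Lemma A.5, the failure probability is at most
$$
\sum_{d\ge1}n^de^{-(1+\varepsilon)d\ell+\delta_nd\ell}=n^{-\varepsilon+o(1)}. \qquad ∎
$$

**Proof of Theorem 3.** The selection depends on $Y$ only through its column space. By Lemma A.7, it suffices to take $Y=Y_0$. Choose $\theta>0$ such that $c_1=(1-\theta)(1+\varepsilon')-(1+\varepsilon)>0$.

(i) For $D\subseteq S_0$, take the population regression of each $Z_D^{(l)}$ on $Z_{D^c}^{(l)}$. This gives $ZB=\Psi_D+\Upsilon_D$, where:

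- $\Psi_D\sim N(0,A_D)$ is independent of all the $Z^{(l)}_{D^c}$, with $\Psi_\emptyset=0$;
- $\Upsilon_D=\sum_lZ^{(l)}_{D^c}C_l$ for nonrandom matrices $C_l$.

For a candidate set $S$, put $D=S_0\setminus S$ and $j=|S\setminus S_0|$. The matrix $X=(\Upsilon_D,Z_S)$ is admissible, has at most $j+k+r$ columns, and is independent of $\Xi+\Psi_D$. Moreover,
$$
M(Y_0\mid Z_S)\le M(\Xi+\Psi_D\mid X).
$$

Fix $\eta\in(0,1)$. There are at most $2^kn^j$ sets with a given $j$. By Lemma A.5, the inequality
$$
\log M(Y_0\mid Z_S)\le\log M(\Xi+\Psi_D)+(1+\varepsilon/2)j\ell+\eta k\ell
$$
holds for all $S$, except with probability at most
$$
\sum_{j\ge0}2^k\exp\{-\varepsilon j\ell/2-\eta k\ell+\delta_n(j+k+r)\ell\}\to0.
$$

By Lemma A.6,
$$
\log M(\Xi+\Psi_D)\le\log M(\Xi)-(1-\theta)(1+\varepsilon')|D|\ell
$$
holds for all $D$, except with probability at most $(1+n^{-c_\theta})^k-1\to0$.

Finally, $M(Y_0\mid Z_{S_0})\ge M(\Xi)$ and $|S|-k=j-|D|$. The score of $S$ minus the score of $S_0$ is therefore at most
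$$
\{\eta k-c_1|D|-\varepsilon j/2\}\,\ell .
$$
This difference is nonnegative at $S=\widehat S$, so $|\widehat S\triangle S_0|\le\eta k/\min(c_1,\varepsilon/2)$. Since $\eta$ is arbitrary, (i) follows.

(ii) In either case, $\Xi+Z_{D^c}B_{D^c}$ is independent of $Z_DB_D$, where $D=S_0$ in the first case. By Lemma A.6, with probability tending to one,
$$
\log M(Y_0\mid Z_D)\ge\log M(\Xi+Z_{D^c}B_{D^c})\ge\log M(Y_0)+(1-\theta)\mathcal J_D .
$$
Hence $D$ scores strictly above the empty set. ∎

**Proof of Theorem 4.** The pair $(Y_0,Z)$ is sufficient. We use the following consequence of (A.3) with $s=\varepsilon/4$. If an information density $\imath$ has mean at most $(1-\varepsilon)d\ell$, then
$$
P\big(\imath>(1-\varepsilon/2)d\ell\big)\le n^{-\varepsilon^2d/16}. \tag{A.7}
$$

(i) Let $d=|D|$. Reveal $f$ and the positions of the rows outside $D$, and subtract their contributions from $Y_0$. What remains is $\Xi$ plus a combination of $d$ of the $v_j$. That combination has covariance $B_D'B_D\otimes\Sigma_v\preceq A_D$, because every Schur complement of $a\mathbf 1\mathbf 1'+bI$ with $a,b\ge0$ dominates $bI$.

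Let $P_0$ be the law under which this remainder has the same marginal distribution but is independent of the $v_j$. Under each placement, the log-likelihood ratio against $P_0$ is an information density with mean at most $\mathcal I_D$. The unrevealed support is uniform over $\binom{n-k+d}{d}\ge\{(n-k)/k\}^d$ sets. Changing measure and using (A.7),
$$
P(\widetilde S=S_0)\le n^{-\varepsilon^2d/16}+\left(\frac{k\,n^{1-\varepsilon/2}}{n-k}\right)^d\to0 .
$$

(ii) Form $k$ disjoint blocks of $b=\lfloor n/k\rfloor$ indicators, and place the $i$th nonzero row uniformly in block $i$, independently over $i$. Let $P$ be the resulting mixture and $\Lambda$ its likelihood ratio against the null.

Under $P$, let $\mathcal F$ be generated by the true placement, the true indicators and $Y_0$. Consider a placement that agrees with the true one exactly on $D$. Integrating out its other indicators shows that its likelihood ratio has conditional mean $e^{\imath_D}$, where $\imath_D$ is an information density with mean $\mathcal J_D$ and $\imath_\emptyset=0$. Such placements make up a fraction at most $b^{-|D|}$ of the total. Hence
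$$
\mathbb E[\Lambda\mid\mathcal F]\le1+\sum_{D\ne\emptyset}b^{-|D|}e^{\imath_D}.
$$

Let $\mathcal G\in\mathcal F$ be the event that $\imath_D\le(1-\varepsilon/2)|D|\ell$ for all $D$. By (A.7), $P(\mathcal G^c)\le(1+n^{-\varepsilon^2/16})^k-1\to0$. On $\mathcal G$,
$$
\mathbb E[\Lambda\mid\mathcal F]\le(1+n^{1-\varepsilon/2}/b)^k=1+o(1).
$$
Since $\mathbb E_P\Lambda^{-1}\le1$, it follows that $\mathbb E_P[(\Lambda+\Lambda^{-1}-2)\mathbf 1_{\mathcal G}]\to0$. Thus $\Lambda\to1$ in $P$-probability. The total variation distance between $P$ and the null is $\mathbb E_P(1-\Lambda^{-1})_+$, which therefore tends to zero. The bound on the errors of any test follows. ∎
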